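\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\bU}{\bar U}
\newcommand{\bb}{\bar\beta}
\newcommand{\bg}{\bar\gamma}
\newcommand{\eps}{\varepsilon}

\title{A short verification proof for a time-consistent pension policy\\ with minimum guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
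Hillairet, Kaaka\"i and Mrad identified the optimal investment and pension policy of a pay-as-you-go scheme with a buffer fund, a minimum pension and a stochastic solvency bound. They assume that the planner's forward utility is smooth, satisfies the Inada conditions and some bounds on its local characteristics, and solves a stochastic HJB equation. We give a short proof of their theorem. Solvency follows by comparing the candidate fund with the same fund plus a small bank deposit, and applying Doob's inequality. The proof does not differentiate the HJB equation, uses no dual equation, and does without their assumption linking the two conjugate utilities. The preference process is a supermartingale for every admissible policy, and a local martingale for the candidate alone. An example shows that the word ``local'', which their definition of optimality omits, cannot be removed under their hypotheses.
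\end{abstract}

\section*{Introduction}

A pay-as-you-go (PAYG) scheme that guarantees a minimum pension needs reserves, since contributions may fall short of the guarantee. Hillairet, Kaaka\"i and Mrad \cite{HKM} study a social planner who invests such a buffer fund in an incomplete market and must keep it above a stochastic bound. Her preferences are a forward utility $U$ of the fund and a utility $V$ of the pensions. The main theorem \cite[Theorem 3.5]{HKM} says that, when $U$ solves a stochastic Hamilton--Jacobi--Bellman (HJB) equation, the feedback policy read from this equation is optimal and keeps the fund strictly above the bound. The difficulty is that the feedback defines the fund only locally. One has to show that it neither reaches the bound nor explodes.

The proof in \cite{HKM} has three stages. An asymptotic analysis at the boundary shows that the bound is itself a fund. The HJB equation is then differentiated, in order to compute the dynamics of the marginal utility along the fund. Finally, these dynamics are recognized as a dual equation with Lipschitz coefficients. The last two stages follow El Karoui and Mrad \cite{EKM13} and El Karoui, Hillairet and Mrad \cite[Theorem 4.8]{EKHM18}. The recent work of Bensaid, Matoussi and Zariphopoulou on recursive preferences \cite[Theorem 3.12]{BMZ26} takes the same route. Broux-Quemerais, Matoussi and Zhou \cite[Theorem 1.1]{BMZ25} rely instead on linear bounds for the risk tolerance and the consumption, which are not assumed here.

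Our proof uses none of the three stages. Add $\eps$ to the initial capital, leave it in the bank account, and keep the same policy. The HJB equation makes the resulting gain in utility a nonnegative supermartingale. Dividing by $\eps$, Doob's inequality shows that the marginal utility of the fund stays finite, and by the Inada condition the fund stays away from the bound. A second use of Doob's inequality, on the budget constraint, excludes explosion. The same deposit also handles competing policies that touch the bound. Assumption 2.6 of \cite{HKM}, which compares the conjugates of $U$ and $V$, turns out to be unnecessary.

The ingredients are classical. Perturbing an optimum by a small amount of cash is the usual derivation of the Euler inequality, and marginal utility is well known to act as a supermartingale deflator \cite{KS99}. Benedetti, Campi, Kallsen and Muhle-Karbe \cite{BCKM13} combine such a perturbation with monotone convergence and the Inada condition to show that an optimal payoff is positive. There the optimizer is already known to exist. Here we apply the idea to a local solution of the feedback equation, and use it to prove global existence. Apart from basic martingale theory, we quote only the It\^o--Ventzel formula and a textbook existence theorem for monotone equations with bounded coefficients.

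One word in the original statement needs correcting. In \cite[Definition 2.7]{HKM}, the preference process of the optimal policy is required to be a martingale. The proof given there yields a zero drift, that is, a \emph{local} martingale, which is also the notion adopted in \cite{EKM13,BMZ25,BMZ26}. We prove the theorem in this sense. The reading with a true martingale is false: Proposition \ref{prop:ex} satisfies all the hypotheses of \cite{HKM}, and no admissible policy yields a martingale. Whenever some policy does yield one, our theorem shows that it is the candidate.

Sections \ref{sec:model} and \ref{sec:crit} set out the model and the criterion. Section \ref{sec:main} states and proves the main results. Section \ref{sec:crra} examines the martingale property for power utilities.

\section{The model}\label{sec:model}

We work with the augmented filtration of an $n$-dimensional Brownian motion $W$. All processes and random fields are progressively measurable. A process $\xi$ is \emph{locally integrable} if $\int_0^T|\xi_t|\,dt<\infty$ a.s.\ for every $T$.

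\paragraph{Pension system and market} Demography and wages enter only through the aggregate contribution rate $C_t$ and the aggregate minimum pension $P_t>0$. The planner pays pensions at rate $\rho_tP_t$. The market is described by a short rate $r_t$, a subspace $\cR_t\subset\R^n$ of attainable volatilities and a risk premium $\eta_t\in\cR_t$, with $|r|+\|\eta\|^2$ locally integrable. The superscripts $\cR$ and $\perp$ denote the projections onto $\cR_t$ and $\cR_t^\perp$. The bank account is $S_t=\exp\int_0^tr_s\,ds$.

\paragraph{Buffer fund} The sustainability bound is an arbitrary It\^o process
\[
dK_t=\mu_t\,dt+\delta_t\cdot dW_t .
\]
In \cite{HKM}, $K$ and $P$ are written $\mathfrak K$ and $P^{min}$.

\begin{Definition}
A \emph{strategy} is a pair $(\pi,\rho)$ with $\pi_t\in\cR_t$, $\rho_t\ge1$ and $|C-\rho P|+\|\pi\|^2$ locally integrable. Its fund, started from a constant $F_0$, solves
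\begin{equation}\label{fund}
dF_t=(r_tF_t+C_t-\rho_tP_t)\,dt+\pi_t\cdot(dW_t+\eta_t\,dt).
\end{equation}
The strategy is \emph{admissible} if, almost surely, $F_t\ge K_t$ for all $t$.
\end{Definition}

Since \eqref{fund} is linear, \emph{$F+\eps S$ is the fund of the same strategy started from $F_0+\eps$.}

\section{The decision criterion}\label{sec:crit}

\subsection{Utilities of the fund and of the pensioners}

The utility $U(t,z)$ of the fund is defined for $z\ge K_t$. It is specified through the shifted field $\bU(t,x)=U(t,K_t+x)$, $x\ge0$. For both fields, the subscript $z$ denotes the derivative in the space variable.

\begin{Assumption}\label{ass}
Outside one null set, the following hold for all $t\geq 0$.
\begin{enumerate}
\item[(a)] $\bU(t,\cdot)$ is nonnegative and continuous on $[0,\infty)$. It is $C^3$ on $(0,\infty)$, with $\bU_z>0>\bU_{zz}$ and $\bU_z(t,0+)=\infty$. The field $\bU$ and its first three derivatives are continuous in $(t,x)\in[0,\infty)\times(0,\infty)$.
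\item[(b)] For $x>0$, $d\bU(t,x)=\bb(t,x)\,dt+\bg(t,x)\cdot dW_t$, where $\bb$ is $C^1$ and $\bg$ is $C^2$ in $x$. For some processes $B,\zeta\geq0$ with $B+\zeta^2$ locally integrable,
\[
|\bb_z|\le B_t\bU_z,\qquad \|\bg_z\|\le\zeta_t\bU_z,\qquad \|\bg_{zz}\|\le\zeta_t|\bU_{zz}|.
\]
\item[(c)] $V(t,\cdot)$ is nonnegative and strictly concave on an interval $[\underline\rho_t,\infty)$ with $\underline\rho_t\le1$, and differentiable in its interior. The range of $V_\rho(t,\cdot)$ contains $P_tU_z(t,z)$ for every $z>K_t$.
\end{enumerate}
\end{Assumption}

\begin{Remark}
These conditions are contained in Definitions 2.1, 2.4, 2.5 and Assumption 2.8 of \cite{HKM}. In particular, the last part of (c) follows from the Inada conditions on $V$. We have made explicit the conventions used there. Regularity of a random field is meant as in \cite{Kun90,EKM13}, which gives the joint continuity. The value of $U$ at the bound is its right limit. The strict inequalities $U_{zz}<0$ and $P>0$ are needed to write the feedback \eqref{feedback} below. We omit Assumption 2.6 of \cite{HKM}, the bound on $\bb_{zz}$, the H\"older continuity of $U_{zzz}$ and the Inada condition on $U$ at infinity.
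\end{Remark}

The \emph{preference process} of an admissible strategy is
\[
Z^{\pi,\rho}_t=U(t,F_t)+\int_0^tV(s,\rho_s)\,ds .
\]

\subsection{The It\^o--Ventzel formula}

By (b) and the mean value theorem, $|\bb|+|\bb_z|+\|\bg\|^2+\|\bg_z\|^2$ is bounded, for $x$ in a compact subset of $(0,\infty)$, by a locally integrable process. Together with the continuity in (a), this is what the It\^o--Ventzel formula requires \cite[Theorem 3.3.1]{Kun90}. For a positive It\^o process with $dX=a\,dt+s\cdot dW$, it reads
\[
d\bU(t,X_t)=\big(\bb+\bU_za+\tfrac12\bU_{zz}\|s\|^2+\bg_z\cdot s\big)dt+(\bg+\bU_zs)\cdot dW_t ,
\]
with the fields evaluated at $(t,X_t)$. As in \cite{HKM}, the local characteristics of $U$ at $z=K_t+x$ are
\begin{equation}\label{char}
\beta=\bb-\bU_z\mu+\tfrac12\bU_{zz}\|\delta\|^2-\bg_z\cdot\delta,\qquad \gamma=\bg-\bU_z\delta .
\end{equation}
Let $dF=f\,dt+\pi\cdot dW$ and take $X=F-K$, so that $a=f-\mu$ and $s=\pi-\delta$. As long as $F>K$, we obtain
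\begin{equation}\label{IV}
dU(t,F_t)=\big(\beta+U_zf+\tfrac12U_{zz}\|\pi\|^2+\gamma_z\cdot\pi\big)dt+(\gamma+U_z\pi)\cdot dW_t .
\end{equation}

\section{Optimal pension policies}\label{sec:main}

\subsection{The HJB constraint}

For $z>K_t$, the candidate feedback is
\begin{equation}\label{feedback}
\pi_t^*(z)=-\frac{\gamma_z^\cR(t,z)+U_z(t,z)\eta_t}{U_{zz}(t,z)},\qquad
\rho_t^*(z)=V_\rho^{-1}\big(t,P_tU_z(t,z)\big)\vee1 .
\end{equation}
Thus $\rho_t^*(z)$ is the unique maximizer of $V(t,\rho)-U_z(t,z)P_t\rho$ over $\rho\ge1$. It is continuous and nondecreasing in $z$. The HJB constraint of \cite{HKM} requires that, for all $z>K_t$,
\begin{equation}\label{HJB}
\beta(t,z)=-U_z(t,z)\big(r_tz+C_t-P_t\rho_t^*(z)\big)+\tfrac12U_{zz}(t,z)\|\pi_t^*(z)\|^2-V\big(t,\rho_t^*(z)\big).
\end{equation}
Assumption \ref{ass} and \eqref{HJB} are in force throughout this section. The next identity is the standard completion of the square behind \eqref{HJB}; see \cite{MZ10,HKM}.

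\begin{Lemma}\label{lem:drift}
Let $F$ be the fund of a strategy $(\pi,\rho)$, with any initial value. Suppose that $F>K$ up to and including a stopping time $\sigma$; the strategy need only be defined up to $\sigma$. Then, on $[0,\sigma]$,
\begin{equation}\label{drift}
dU(t,F_t)+V(t,\rho_t)\,dt=-D_t\,dt+(\gamma+U_z\pi_t)\cdot dW_t ,
\end{equation}
where $D_t\ge0$, with equality if and only if $(\pi_t,\rho_t)=(\pi_t^*(F_t),\rho_t^*(F_t))$.
\end{Lemma}

\begin{proof}
Since $\pi\in\cR$, we have $\pi\cdot(\gamma_z+U_z\eta)=-U_{zz}\,\pi\cdot\pi^*$. Inserting \eqref{fund} and \eqref{HJB} into \eqref{IV} therefore gives the drift $-V(t,\rho_t)-D_t$, where
\[
D=\tfrac12|U_{zz}|\,\|\pi-\pi^*\|^2+\big[V(t,\rho^*)-U_zP\rho^*\big]-\big[V(t,\rho)-U_zP\rho\big].
\]
The sign of $D$ and the case of equality follow from the maximality of $\rho^*$. Both $V(t,\rho_t)$ and $D_t$ are locally integrable up to $\sigma$, because they are nonnegative and their sum is.
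\end{proof}

\subsection{Main results}

The first statement is Theorem 3.5 of \cite{HKM}, with optimality understood as explained in the introduction.

\begin{Theorem}\label{th:opt}
Suppose that Assumption \ref{ass} and the HJB constraint \eqref{HJB} hold, and let $F_0>K_0$.
\begin{enumerate}
\item[(i)] The equation
\begin{equation}\label{closed}
dF_t^*=\big(r_tF_t^*+C_t-P_t\rho_t^*(F_t^*)\big)dt+\pi_t^*(F_t^*)\cdot(dW_t+\eta_t\,dt),\qquad F_0^*=F_0,
\end{equation}
has a unique solution such that, almost surely, $F_t^*>K_t$ for all $t\ge0$. The strategy $(\pi_t^*,\rho_t^*):=(\pi_t^*(F_t^*),\rho_t^*(F_t^*))$ is admissible.
\item[(ii)] For every admissible strategy, $Z^{\pi,\rho}$ is a nonnegative supermartingale.
\item[(iii)] For an admissible strategy, $Z^{\pi,\rho}$ is a local martingale if and only if $(\pi,\rho)=(\pi^*,\rho^*)$, $dt\otimes d\PP$-a.e.
\end{enumerate}
\end{Theorem}

The proof is in Section \ref{sec:proof1}. The second statement is Theorem 3.3 of \cite{HKM}, on which the original proof of optimality rests. We do not need it for Theorem \ref{th:opt}. For completeness, Section \ref{sec:proof2} gives a condensed form of its proof.

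\begin{Theorem}\label{th:bound}
Under Assumption \ref{ass} and \eqref{HJB}, the bound $K$ is a fund paying the minimum pension. That is, $dt\otimes d\PP$-a.e.,
\[
\delta_t\in\cR_t\qquad\text{and}\qquad \mu_t=r_tK_t+C_t-P_t+\delta_t\cdot\eta_t .
\]
\end{Theorem}

\subsection{Proof of Theorem \ref{th:opt}}\label{sec:proof1}

Let $c(t,x)=C_t-P_t\rho_t^*(K_t+x)$ be the net inflow of the candidate. It is continuous and nonincreasing in $x>0$. Put $J_k=(1/k,k)$, where $k$ is always large enough that $F_0-K_0\in J_k$. We start from a local solution, whose construction is given at the end of this subsection.

\begin{Proposition}\label{prop:local}
For each $k$, the process $\sup_{x\in J_k}\big(|c(t,x)|+\|\pi_t^*(K_t+x)\|^2\big)$ is locally integrable. Equation \eqref{closed} has a solution $F^*$ on $[0,\tau)$, where $\tau=\lim_k\tau_k$ and $\tau_k$ is the exit time of $X^*=F^*-K$ from $J_k$. If a process $F$ solves \eqref{closed} until $F-K$ leaves $J_k$, then it coincides with $F^*$ until that time.
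\end{Proposition}

We use Doob's maximal inequality in the following form. Let $N\ge0$ be continuous on $[0,\tau)$, and suppose that each stopped process $N^{\tau_k}$ is a local supermartingale. Then each $N^{\tau_k}$ is a supermartingale, and letting $k\to\infty$ gives
\begin{equation}\label{doob}
\PP\Big(\sup_{t<\tau}N_t>\lambda\Big)\le N_0/\lambda,\qquad\lambda>0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:opt}]
\emph{Step 1: the fund stays away from the bound.} For $\eps>0$ and $t<\tau$, set
\[
N_t^\eps=\frac{U(t,F_t^*+\eps S_t)-U(t,F_t^*)}{\eps}\ \ge0 .
\]
The funds $F^*+\eps S$ and $F^*$ have the same strategy $(\pi_t^*,\rho_t^*)$. Write \eqref{drift} for both and subtract. The terms in $V$ cancel, and $D=0$ for $F^*$. Hence $N^\eps$ has a nonpositive drift, and \eqref{doob} applies. By concavity, $N_t^\eps$ increases to $S_tU_z(t,F_t^*)$ as $\eps\downarrow0$. Therefore
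\begin{equation}\label{key}
\PP\Big(\sup_{t<\tau}S_t\,U_z(t,F_t^*)>\lambda\Big)\le\frac{U_z(0,F_0)}{\lambda}.
\end{equation}
On $\{\tau<\infty\}$ it follows that $G:=\sup_{t<\tau}\bU_z(t,X_t^*)$ is a.s.\ finite. Suppose that $X^*_{t_j}\to0$ along some times $t_j<\tau$, which we may take to converge to some $t\le\tau$. Then $\bU_z(t,x)=\lim_j\bU_z(t_j,x)\le G$ for every $x>0$, contradicting $\bU_z(t,0+)=\infty$. Thus
\[
m:=\inf_{t<\tau}X_t^*>0\qquad\text{a.s.\ on }\{\tau<\infty\}.
\]

\emph{Step 2: the fund does not explode.} Let $Y>0$ solve $dY=-Y(r\,dt+\eta\cdot dW)$ with $Y_0=1$. By the product rule,
\[
M_t:=Y_tF_t^*-\int_0^tY_s\,c(s,X_s^*)\,ds=F_0+\int_0^tY_s(\pi_s^*-F_s^*\eta_s)\cdot dW_s,\qquad t<\tau .
\]
For each integer $j>|F_0|$, apply \eqref{doob} to $j+M$ stopped when it reaches zero. This shows that, almost surely, $M$ is bounded above on $[0,\tau)$ whenever it is bounded below.

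On $\{\tau<\infty\}$ we have $c(s,X_s^*)\le c(s,m)$, and $I:=\int_0^\tau Y_s|c(s,m)|\,ds$ is finite by Proposition \ref{prop:local}. Hence, for $t<\tau$,
\[
Y_tK_t\le Y_tF_t^*\le M_t+I .
\]
So $M$ is bounded below, hence also above, and consequently $F^*$ is bounded above. With Step 1, $X^*$ stays in a compact subset of $(0,\infty)$ on $[0,\tau)$. This is impossible, since on $\{\tau<\infty\}$ it leaves every $J_k$ before $\tau$.

Thus $\tau=\infty$ a.s. On each bounded time interval, $X^*$ stays in some $J_k$. Admissibility and uniqueness now follow from Proposition \ref{prop:local}, which proves (i).

\emph{Step 3: optimality.} Let $(\pi,\rho)$ be admissible. Its fund $F$ may touch $K$, but $F+\eps S$ does not. By Lemma \ref{lem:drift}, the process
\[
U(t,F_t+\eps S_t)+\int_0^tV(s,\rho_s)\,ds
\]
is a nonnegative local supermartingale, hence a supermartingale. As $\eps\downarrow0$ it decreases to $Z_t^{\pi,\rho}$, and dominated convergence gives (ii).

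By Lemma \ref{lem:drift}, $Z^{\pi^*,\rho^*}$ is a local martingale. Conversely, suppose that $Z^{\pi,\rho}$ is one, and let $\sigma_k$ be the exit time of $F-K$ from $J_k$. Then $D=0$ a.e.\ on $[0,\sigma_k]$, so $F$ solves \eqref{closed} there. Hence $F=F^*$ on $[0,\sigma_k]$ and $\sigma_k=\tau_k\to\infty$. This proves (iii).
\end{proof}

It remains to construct the local solution. We use the following special case of Krylov's theorem on monotone equations \cite[Theorem 3.1.1]{PR07}. Let $a(t,x)$ and $s(t,x)$ be random fields, continuous in $x\in\R$. Suppose that, for a locally integrable process $\Lambda$ and all $x,y$,
\begin{equation}\label{mono}
\begin{gathered}
|a(t,x)|+\|s(t,x)\|^2\le\Lambda_t,\\
2(x-y)\big(a(t,x)-a(t,y)\big)+\|s(t,x)-s(t,y)\|^2\le\Lambda_t|x-y|^2 .
\end{gathered}
\end{equation}
Then $dX=a(t,X)\,dt+s(t,X)\cdot dW$ has a global solution for every initial value. Moreover, two solutions $X,X'$ up to a stopping time, with the same initial value, agree up to that time. Indeed, $e^{-\int_0^t\Lambda}|X_t-X_t'|^2$ is then a nonnegative local supermartingale starting from zero.

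\begin{proof}[Proof of Proposition \ref{prop:local}]
By \eqref{char}, $\pi^*_t(K_t+x)=\delta_t^\cR-(\bg_z^\cR+\bU_z\eta_t)/\bU_{zz}$. Assumption \ref{ass}(b) gives
\[
\|\pi^*\|\le\|\delta\|+(\zeta+\|\eta\|)\frac{\bU_z}{|\bU_{zz}|},\qquad
\|\partial_z\pi^*\|\le(\zeta+\|\eta\|)\Big(1+\frac{\bU_z|\bU_{zzz}|}{\bU_{zz}^2}\Big).
\]
The two ratios are continuous in $(t,x)$. So, on the closure of $J_k$, both norms are bounded by a process $L$ with $L^2$ locally integrable.

The bound on $c$ comes from the HJB constraint itself. Put $h(t,x)=V(t,\rho_t^*(K_t+x))+\bU_z(t,x)c(t,x)$. By \eqref{HJB}, we have $h=-\beta-U_z\,rz+\frac12U_{zz}\|\pi^*\|^2$ at $z=K_t+x$. In view of \eqref{char}, $h(\cdot,x)$ is therefore locally integrable for each $x>0$. The maximality of $\rho_t^*(K_t+y)$ gives
\[
h(t,y)-h(t,x)\ge\big(\bU_z(t,y)-\bU_z(t,x)\big)\,c(t,x).
\]
For $y=x/2$ the bracket is positive, for $y=2x$ it is negative, and in both cases it is continuous in $t$. Thus $c(\cdot,x)$ lies between two locally integrable processes. By monotonicity, $|c(t,x)|\le|c(t,1/k)|+|c(t,k)|$ on the closure of $J_k$. This proves the first assertion.

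In terms of $X=F-K$, equation \eqref{closed} has the coefficients
\[
a(t,x)=r_t(K_t+x)-\mu_t+c(t,x)+\eta_t\cdot\pi_t^*(K_t+x),\qquad s(t,x)=\pi_t^*(K_t+x)-\delta_t .
\]
Replace $x$ by its projection onto $[1/k,k]$. The resulting coefficients satisfy \eqref{mono}: the term $c$ is nonincreasing, and the other terms contribute at most $(2|r|+2\|\eta\|L+L^2)|x-y|^2$ to the second inequality. By uniqueness up to stopping times, the solutions obtained for $k$ and $k+1$ agree until they leave $J_k$. They patch together into $X^*$, and the same uniqueness gives the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{th:bound}}\label{sec:proof2}

We follow the argument of \cite[Section 3.3]{HKM}. Fix $(t,\omega)$ and put
\[
\alpha=rK+C-P+\delta\cdot\eta-\mu,\qquad A=-\frac{\bU_{zz}}{\bU_z},\qquad
H=\max_{\rho\ge1}\big\{V(t,\rho)-\bU_zP(\rho-1)\big\}.
\]
Insert \eqref{char} into \eqref{HJB} and divide by $\bU_z$. For all $x>0$, this gives
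\begin{equation}\label{shifted}
\tfrac12A\|\delta^\perp\|^2+\frac{\bg_z}{\bU_z}\cdot\delta^\perp-\alpha
=rx+\frac{\bb+H}{\bU_z}+\frac1{2A}\Big\|\frac{\bg_z^\cR}{\bU_z}+\eta\Big\|^2 .
\end{equation}
For $x\le1$, we have $0\le H(x)\le H(1)$, $|\bb(x)|\le|\bb(1)|+B\,\bU(1)$ and $\|\bg_z\|/\bU_z\le\zeta$. Since $A=-(\log\bU_z)_z$, the Inada condition gives $\int_0^1A\,dx=\infty$. So $A(x_j)\to\infty$ along some sequence $x_j\to0$. Along this sequence the right side of \eqref{shifted} tends to zero. This forces first $\delta^\perp=0$ and then $\alpha=0$. \qed

\section{Dynamic CRRA utilities and the martingale property}\label{sec:crra}

In verification theorems, passing from a local to a true martingale is a separate question; see \cite{Nut12} for power utility. We illustrate both outcomes with
\begin{equation}\label{crra}
U(t,z)=\Phi_t\frac{(z-K_t)^{1-\theta}}{1-\theta},\qquad \theta\in(0,1),
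\end{equation}
where $\Phi$ is a positive It\^o process with $d\Phi_t=\Phi_t(b_t\,dt+\nu_t\cdot dW_t)$. We write $Z^*=Z^{\pi^*,\rho^*}$.

\subsection{A sufficient condition}

\begin{Proposition}
In the setting of Theorem \ref{th:opt}, suppose that $\|\gamma+U_z\pi^*\|\le\kappa_tU$ along $F^*$, where $\E\exp(\frac12\int_0^T\kappa_t^2\,dt)<\infty$ for all $T$. Then $Z^*$ is a martingale. If $U$ has the form \eqref{crra}, this holds whenever $\nu$ and $\eta$ are bounded.
\end{Proposition}

\begin{proof}
We have $0<U(t,F_t^*)\le Z_t^*$. By \eqref{drift}, $Z^*/Z_0^*$ is a stochastic exponential whose integrand has norm at most $\kappa$, so Novikov's criterion applies. For \eqref{crra}, we have $\bg=\bU\nu$, and $\delta\in\cR$ by Theorem \ref{th:bound}. Hence $\gamma+U_z\pi^*=U\big(\nu+\frac{1-\theta}{\theta}(\nu^\cR+\eta)\big)$.
\end{proof}

\subsection{An example without a true martingale}

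\begin{Proposition}\label{prop:ex}
There is a model satisfying all the hypotheses of \cite[Theorem 3.5]{HKM} in which no admissible strategy makes $Z^{\pi,\rho}$ a martingale.
\end{Proposition}

\begin{proof}
Take $n=2$, $\cR_t=\R\times\{0\}$, $r=0$, $\eta=0$, $K=0$, $C=P=1$ and $F_0>0$. Let $Q$ be the reciprocal of a three-dimensional Bessel process started from $1$ and driven by the second component $W^{(2)}$ of $W$. This is the classical strict local martingale: $dQ_t=-Q_t^2\,dW_t^{(2)}$, and $\E Q_t=\PP(|W^{(2)}_t|<1)<1$ for $t>0$. Set
\[
U(t,z)=2Q_te^{-t/2}\sqrt z,\qquad V(t,\rho)=2Q_te^{-t/2}\sqrt{\rho-1}.
\]
Here $V$ is the aggregate utility of a unit mass of identical pensioners. Both utilities are smooth and satisfy the Inada conditions. Since $\beta=-U/2$ and $\gamma=(0,-Q_tU)$, Assumption \ref{ass} and \cite[Assumption 2.8]{HKM} hold with $B=1/2$ and $\zeta=Q$. The derivatives of the conjugates of $U$ and $V$ differ by a constant, so \cite[Assumption 2.6]{HKM} holds too.

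The feedback is $\pi^*=0$, $\rho^*(z)=1+z$. The right side of \eqref{HJB} equals $zU_z-U=-U/2$, so the HJB constraint is satisfied. Then $F_t^*=F_0e^{-t}$ and
\[
Z_t^*=2\sqrt{F_0}\,\Big(e^{-t}Q_t+\int_0^te^{-s}Q_s\,ds\Big).
\]
Hence $\E Z_t^*<2\sqrt{F_0}=Z_0^*$ for every $t>0$. By Theorem \ref{th:opt}(iii), no other admissible strategy gives even a local martingale.
\end{proof}

\paragraph{Conclusion} Under Assumption \ref{ass} and the HJB constraint, the sustainability of the optimal policy comes down to the estimate \eqref{key}, which needs only concavity and the presence of a bank account. Neither the structure of the bound nor the dual problem has to be known beforehand. The policy is always optimal in the local sense, and the true martingale property requires an additional integrability hypothesis.

\begin{thebibliography}{EKHM18}

\bibitem[BCKM13]{BCKM13} G. Benedetti, L. Campi, J. Kallsen and J. Muhle-Karbe. On the existence of shadow prices. \emph{Finance and Stochastics} 17, 2013. arXiv:1111.6633.

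\bibitem[BMZ26]{BMZ26} Z. Bensaid, A. Matoussi and T. Zariphopoulou. Forward recursive aggregator systems and the forward Epstein--Zin recursive paradigm. arXiv:2609.17053, 2026.

\bibitem[BQMZ25]{BMZ25} G. Broux-Quemerais, A. Matoussi and C. Zhou. Optimal investment and consumption under forward utilities with relative performance concerns. arXiv:2506.22514, version of April 2026.

\bibitem[EKHM18]{EKHM18} N. El Karoui, C. Hillairet and M. Mrad. Consistent utility of investment and consumption: a forward/backward SPDE viewpoint. \emph{Stochastics} 90, 2018.

\bibitem[EKM13]{EKM13} N. El Karoui and M. Mrad. An exact connection between two solvable SDEs and a nonlinear utility stochastic PDE. \emph{SIAM Journal on Financial Mathematics} 4, 2013. arXiv:1004.5191.

\bibitem[HKM22]{HKM} C. Hillairet, S. Kaaka\"i and M. Mrad. Time-consistent pension policy with minimum guarantee and sustainability constraint. arXiv:2207.01536.

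\bibitem[KS99]{KS99} D. Kramkov and W. Schachermayer. The asymptotic elasticity of utility functions and optimal investment in incomplete markets. \emph{Annals of Applied Probability} 9, 1999.

\bibitem[Kun90]{Kun90} H. Kunita. \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.

\bibitem[MZ10]{MZ10} M. Musiela and T. Zariphopoulou. Stochastic partial differential equations and portfolio choice. In \emph{Contemporary Quantitative Finance}, Springer, 2010.

\bibitem[Nut12]{Nut12} M. Nutz. The Bellman equation for power utility maximization with semimartingales. \emph{Annals of Applied Probability} 22, 2012. arXiv:0912.1883.

\bibitem[PR07]{PR07} C. Pr\'ev\^ot and M. R\"ockner. \emph{A Concise Course on Stochastic Partial Differential Equations}. Lecture Notes in Mathematics 1905, Springer, 2007.

\end{thebibliography}
\end{document}
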